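# Finite Identifiability of Domain Adaptation under Conditional Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose each class is relocated and rescaled, feature by feature, on its way from the training domain to the test domain. The unlabeled test distribution is known to determine this change under a linear independence assumption. We ask how much ambiguity remains without that assumption, and obtain three answers. (1) With known class proportions, *only finitely many test distributions of $(X,Y)$ are possible, whatever the class conditionals are*. (2) An algebraic group of affine maps has this property, for classes not confined to hyperplanes, if and only if it contains no circle group. (3) With $C$ classes of unknown proportions, the solution set has dimension at most $C-1$, for any number of features, and this is sharp. No densities, moments or genericity are needed. As a consequence, kernel mean matching converges at a polynomial rate to a finite list containing the true transformation.

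## 1. Introduction

In unsupervised domain adaptation one observes $P^{tr}_{XY}$ and $P^{te}_X$ and needs $P^{te}_{XY}$. Zhang et al. (2013) proposed *location-scale conditional shift* (LS-ConS), in which every class undergoes its own featurewise affine map while $P_Y$ stays fixed. In *LS generalized target shift* (LS-GeTarS), $P_Y$ changes too. The maps are estimated by transforming the training data until they match $P^{te}_X$.

Their identifiability theorems for both models rest on one assumption, $A_2^{ConS}$. It requires linear independence across classes of combinations of transformed conditionals, for all values of the parameters. It is hard to check, and it already fails when one class is a location-scale copy of another. Later results also obtain uniqueness from conditions on the distributions. These include similar independence assumptions (Gong et al., 2016; 2018) and cluster and cyclical monotonicity assumptions (Rakotomamonjy et al., 2020; Kirchmeyer et al., 2022). Gulrajani & Hashimoto (2022) study a map shared by all classes, where ambiguity comes from symmetries of the data.

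We ask what the shift model guarantees by itself. *Can the classes move continuously, compensating one another, while their mixture stays exactly the same?* They can if their proportions may change, and they can if they may rotate. We prove that under LS-ConS they never can. To our knowledge, this is the first identifiability result for the model that covers every source and every target.

The closest finiteness results concern special families. Finite mixtures from a linearly independent family are identifiable (Yakowitz & Spragins, 1968). For Gaussian mixtures with known weights, generic moment equations have finitely many solutions (Lindberg et al., 2021). For uniform classes on the line, our equation takes the form of the fixed-energy network problem of Abrams & Kenyon (2017).

Two ideas in the proof are borrowed. The first is Abel's reduction of functional equations to differential equations (see Pereira & Pirio, 2011). The second is to select an analytic curve in an infinite solution set and contradict the theorem of Ax (1971). This was recently used to show that Gaussian mixtures have finitely many modes (Okuno, 2026, building on work of Wang; Améndola & Rodriguez, 2026). There the densities are explicit. Here they are arbitrary, and most of the work is to show that a curve of solutions would force them to be explicit. All proofs are in the supplementary material.

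## 2. Distribution Matching

Let $X\in\mathbb R^d$ and $Y\in\{1,\dots,C\}$. Write $P_i=P^{tr}_{X|Y=i}$, $\nu=P^{te}_X$, and $\pi_i=P^{te}_Y(i)>0$. For a map $g$, let $gP$ be the image of $P$ under $g$. A *solution* is a tuple $\mathbf g=(g_1,\dots,g_C)$ of admissible maps such that

$$\sum_{i=1}^C\pi_i\,g_iP_i=\nu. \tag{1}$$

Each solution gives a candidate for $P^{te}_{XY}$, with conditionals $g_iP_i$. Until Sec. 5, $\pi$ is known. This holds under ConS, where $\pi=P_Y^{tr}$, and whenever the test proportions are available from another source.

## 3. Location-Scale Conditional Shift

### 3.1. Identifiability without Assumptions

An LS map is $g_i(x)=\mathbf w_ix+\mathbf b_i$, where $\mathbf w_i$ is any real diagonal matrix.

**Theorem 1** *Let $P_1,\dots,P_C$ and $\nu$ be arbitrary probability measures on $\mathbb R^d$. The LS solutions of (1) give only finitely many candidates for $P^{te}_{XY}$. If no feature is almost surely constant within a class, the set of solving parameters $(\mathbf w_i,\mathbf b_i)_{i\le C}$ is itself finite.*

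Unlabeled data thus always reduce a problem with $2Cd$ continuous parameters to a choice from a finite list. Given the list, a labeled test sample makes this choice with exponentially small error probability, because finitely many events separate the candidates.

### 3.2. A Cauchy Transform Approach

The core of the theorem is one-dimensional. A *motion* is a family $g(s)x=w(s)x+b(s)$, real analytic near $s=0$, with $w(0)=1$ and $b(0)=0$.

**Proposition 2** *Let $\rho_1,\dots,\rho_C$ be finite nonnegative measures on $\mathbb R$ and $g_1,\dots,g_C$ motions. If $\sum_i g_i(s)\rho_i$ does not depend on $s$, then $\rho_i$-almost every $x$ satisfies $g_i(s)x=x$ for all $s$.*

A rank computation cannot prove this, since classes can compensate one another to first order (Sec. 6). We work instead with the Cauchy transforms $\int(z-x)^{-1}d\rho_i(x)$. Singularities that travel along different paths cannot cancel. This forces the transform of each group of classes moving together to be a finite sum of terms $(z-u)^\lambda\log^j(z-u)$ and $z^ne^{az}$. Positivity of the masses then makes every $w_i$ algebraic over $\mathbb C(\log w_1,\dots,\log w_C)$, which Ax's theorem allows only for constants.

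## 4. Affine Conditional Shift

### 4.1. Assumptions and Identifiability

Now let the $g_i$ range over a group $G$ of invertible affine maps of $\mathbb R^d$. We take $G$ to be *algebraic*, that is, defined by polynomial equations in the coefficients. To count maps rather than distributions, we exclude degenerate classes.

$\mathbf{A^{ND}}$**:** No $P_i$ is concentrated on an affine hyperplane.

**Theorem 3** *The following are equivalent.*

*(a) For all $C$, $\pi$, $\nu$, and all $P_i$ satisfying $A^{ND}$, equation (1) has finitely many solutions in $G^C$.*

*(b) $G$ has no Lie subgroup isomorphic to the circle $SO(2)$.*

*If (b) fails, two classes with smooth positive densities can give a continuum of candidates for $P^{te}_{XY}$.*

Condition (b) holds for the group of all lower triangular affine maps, which has a causal reading. Suppose the features follow a linear structural equation model with a known causal order. Every coefficient, intercept and noise scale may change across domains, differently in each class, and still only finitely many candidates remain.

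### 4.2. Kernel Mean Matching

Let $\mu[\cdot]$ be the mean embedding for a Gaussian kernel $K$, and put

$$D(\mathbf g)=\Big\|\sum_i\pi_i\,\mu[g_iP_i]-\mu[\nu]\Big\|.$$

Let $\hat D$ be the same quantity with $P_i$ and $\nu$ replaced by empirical measures of i.i.d. samples, each of size at least $N$. This is the unregularized form of the criterion of Zhang et al. (2013).

**Theorem 4** *Suppose $A^{ND}$ holds and $G$ contains no circle group. Let $\Theta\subset G^C$ be compact and contain the true transformation, and let $S$ be the finite set of solutions in $\Theta$. There are $c>0$ and $r\ge1$, depending on the problem, such that*

$$D(\mathbf g)\ge c\,\operatorname{dist}(\mathbf g,S)^r\qquad(\mathbf g\in\Theta).$$

*Every minimizer of $\hat D$ over $\Theta$ lies within $O_P(N^{-1/(2r)})$ of $S$. The set $\{\mathbf g\in\Theta:\hat D(\mathbf g)\le N^{-1/2}\log N\}$ contains $S$ with probability tending to one, and converges to $S$ in Hausdorff distance, in probability.*

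## 5. Generalized Target Shift

When $\pi$ is unknown, a solution is a pair $(\pi,\mathbf g)$ satisfying (1) with all $\pi_i>0$.

**Theorem 5** *(a) Suppose $A^{ND}$ holds and $G$ contains no circle group. The solutions form a real analytic set of dimension at most $C-1$. For invertible LS maps, this bound is attained for every $C$ and $d$.*

*(b) Suppose every feature has a $C^\infty$ density on $\mathbb R$ within every class. For each $\eta>0$, only finitely many tuples of invertible LS maps occur in solutions with $\min_i\pi_i\ge\eta$.*

In case (b), LS-GeTarS therefore reduces to finitely many ordinary target shift problems, each linear in $\pi$.

## 6. Examples

*(a) Finite does not mean unique.* Let $P_1=N(0,1)$, $P_2=\frac12N(0,1)+\frac12N(5,1)$ and $\pi=(\frac13,\frac23)$. Let $\nu$ be the equal mixture of unit-variance Gaussians at $0,5,10$. The first class can go to either end, although the classes are smooth and differ in shape.

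*(b) The list can be long.* Let each $P_i$ be uniform on $\{0,1\}$, let $\pi_i=1/C$, and let $\nu$ be uniform on $2C$ points. There are $(2C)!/2^C$ candidates.

*(c) Compensation to first order.* The Gamma densities $p_1,p_2$ of shapes $3$ and $4$ satisfy $xp_1=3p_2$. Dilate the first class with velocity $\pi_2x$ and translate the second with velocity $-3\pi_1$. The total flux $\pi_1\pi_2(xp_1-3p_2)$ vanishes, so Theorem 4 does not always hold with $r=1$.

*(d) Unknown proportions.* Let $\nu$ and all $P_i$ be uniform on $[0,1]^d$. For every $\pi$, cutting the cube into slabs of widths $\pi_1,\dots,\pi_C$ gives a solution.

## 7. Conclusion and Discussions

Under LS-ConS, assumptions on the class conditionals are needed only to choose among finitely many alternatives. For nondegenerate classes and algebraic groups of affine maps, continuous ambiguity requires either unknown class proportions or rotations.

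The proof is not effective. We do not know whether the length of the list, or the exponent $r$, is bounded in terms of $C$ and $d$ alone. Theorem 4 concerns global minimizers and does not address the cost of finding them.

---

# Supplementary Material

## A. The Solution Set

We use three facts about analytic sets.

- The common zero set of any family of holomorphic functions on an open set is locally that of a finite subfamily (Chirka, 1989).
- *Curve selection:* a point in the closure of a semianalytic set is the value at $0$ of an analytic arc that lies in the set for $s>0$ (Łojasiewicz, 1965).
- *Łojasiewicz's inequality:* near an isolated zero, the modulus of a real analytic function is at least a constant times a power of the distance to that zero (ibid.).

**Lemma 6** *Under $A^{ND}$, the solutions $(\pi,\mathbf g)$ with $\mathbf g\in G^C$ form a real analytic set. Those with $\min_i\pi_i\ge\eta>0$ form a compact set.*

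*Proof.* The Gaussian kernel is characteristic, so (1) says that

$$F_y(\pi,\mathbf g)=\sum_i\pi_i\int K(g_ix,y)\,dP_i(x)-\int K(x,y)\,d\nu(x)$$

vanishes for every $y\in\mathbb R^d$. For complex $g$ near an invertible real map, $\operatorname{Re}\sum_j(gx-y)_j^2\ge c|x|^2-c_y$ with $c>0$. Thus all $F_y$ are holomorphic on a common neighborhood, which proves the first claim.

Fix $i$. Choose $d+1$ closed balls, each of $P_i$-mass at least $a>0$, such that any selection of one point per ball is affinely independent. Every hyperplane misses one ball and so has mass at most $1-a$.

Solutions satisfy $\eta\,g_iP_i\le\nu$. If $\nu(|x|>R)<\eta a$, each ball contains a point with $|g_ix|\le R$. Hence $g_i$ is bounded.

Suppose a sequence of such $g_i$ converges to a map with image in a hyperplane $A$. Choose an $\epsilon$-neighborhood $A^\epsilon$ with $\nu(A^\epsilon\setminus A)<\eta a/2$. Along the sequence, $g_iP_i(A^\epsilon)\le1-a/2$, yet this quantity tends to $1$. So all limits are invertible, and they lie in $G$. Equation (1) passes to the limit. ∎

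## B. A Functional Equation

Let $\mathbb H$ be the upper half-plane. Let $\mathcal E$ be the span of the functions $t^\lambda\log^jt$ on $\mathbb H$, with $\lambda\in\mathbb C$ and $j\ge0$. An *exponential polynomial* is a linear combination of functions $z^ne^{az}$. Call $f$ *elementary* if

$$f(z)=h(z)+\sum_{u\in Z}e_u(z-u),$$

where $h$ is an exponential polynomial, $Z\subset\mathbb R$ is finite, and $e_u\in\mathcal E$. Comparison of dominant terms gives two standard facts.

**(F1)** If $e\in\mathcal E$ tends to $0$ along the imaginary axis as $t\to\infty$ (respectively $t\to0$), all its exponents have negative (respectively positive) real part. Applying this to high derivatives shows that $e$ is a polynomial if all its derivatives stay bounded as $t\to0$.

**(F2)** An exponential polynomial with polynomial growth on $\operatorname{Im}z\ge1$ is a polynomial plus terms that decay exponentially along the positive imaginary axis.

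The *velocity* of a motion is the affine function $v(z)=w'(0)z+b'(0)$.

**Proposition 7** *Let $g_0,\dots,g_m$ be motions with distinct velocities $v_0,\dots,v_m$. For $0\le j<r_k$, let $c_{kj}(s)=s^j/j!+O(s^{j+1})$ be analytic, and let $f_{kj}$ be holomorphic on $\mathbb H$ and bounded on $\operatorname{Im}z\ge1$. Suppose that*

$$\sum_{k,j}c_{kj}(s)\,f_{kj}\big(g_k(s)^{-1}z\big)=0 \tag{2}$$

*for $z\in\mathbb H$ and small real $s$. Then every $f_{kj}$ is elementary.*

Only Theorem 5(b) needs $r_k>1$.

*Proof.* Recall that the square confluent Vandermonde matrix $\big(\binom nj x_k^{n-j}\big)$, with rows $n=0,1,\dots$ and columns $(k,j)$, is invertible when the $x_k$ are distinct.

**Step 0: elimination.** Let $J\subset\{0,\dots,m\}$, and let $\gamma_k(s)$, $k\in J$, be analytic with distinct $\gamma_k'(0)$. For holomorphic $\phi_{kj}$, put

$$U(\tau,s)=\sum_{k\in J}\sum_jc_{kj}(s)\,\phi_{kj}(\tau+\gamma_k(s)).$$

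Then $\partial_s^nU=\sum\big(q_{n,kj}(\partial;s)\phi_{kj}\big)(\tau+\gamma_k(s))$, where

$$q_{n,kj}(\lambda;s)=e^{-\lambda\gamma_k}\,\partial_s^n\big(c_{kj}e^{\lambda\gamma_k}\big).$$

At $s=0$ this polynomial is $\binom nj(\lambda\gamma_k'(0))^{n-j}$ plus lower powers of $\lambda$. Let $\Delta(\lambda;s)$ be the determinant of $(q_{n,kj})$ over $0\le n<\sum_{k\in J}r_k$. Its leading coefficient at $s=0$ is a confluent Vandermonde determinant. So $\Delta(\cdot\,;s)\ne0$ for all small complex $s$, and Cramer's rule gives:

> **(E)** $\big(\Delta(\partial;s)\phi_{kj}\big)(\tau+\gamma_k(s))$ is a finite linear combination of the derivatives $\partial_\tau^a\partial_s^nU(\tau,s)$, with coefficients independent of $\tau$.

**Step 1: continuation.** Let $M=\sum_kr_k$. For $0\le n<M$, differentiate (2) $n$ times in $s$ at $0$, and then $M-n$ times in $z$. This expresses

$$\sum_{k,j}\binom nj(-v_k)^{n-j}f_{kj}^{(M-j)}$$

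as a combination, with polynomial coefficients, of the $f_{kj}^{(a)}$ with $a<M-j$.

Let $Z$ be the set of points where two velocities agree. It is finite and real. Off $Z$ we can solve for the highest derivatives, obtaining a linear differential system with holomorphic coefficients. Hence every $f_{kj}$ continues along every path in $\mathbb C\setminus Z$.

**Step 2: finite singularities.** Fix $u\in Z$ and group the indices $k$ by the trajectory $s\mapsto g_k(s)u$. Consider a group $J$ with trajectory $x(s)$. With $t=z-x(s)$, its contribution to (2) is

$$U=\sum_{k\in J}\sum_jc_{kj}(s)\,f_{kj}\big(u+t/w_k(s)\big).$$

By Step 1, $U$ is holomorphic for small complex $s$ and for $t$ in the universal cover of a fixed punctured disc.

For small real $s\ne0$ and $l\notin J$, the point $g_l(s)^{-1}x(s)$ is close to $u$ but different from it, so it is not in $Z$. The other terms of (2) are therefore holomorphic at $t=0$, and so is $U$. For these $s$, then, $U$ is single-valued in $t$ and has no negative Laurent coefficients. By the identity theorem in $s$, this holds for all small $s$. Thus $U$ is holomorphic near $(t,s)=(0,0)$.

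Within $J$ the velocities are distinct but agree at $u$, so the slopes $w_k'(0)$ are distinct. Apply (E) with $\tau=\log t$ and $\gamma_k=-\log w_k$. It shows that $\Delta(t\partial_t;0)f_{kj}(u+t)$ is a convergent series $\sum_{n\ge0} a_nt^n$. For large $n_0$, the function

$$e_{kj,u}(t)=f_{kj}(u+t)-\sum_{n\ge n_0}\frac{a_n}{\Delta(n;0)}\,t^n$$

is annihilated by a nonzero polynomial in $t\partial_t$. Hence $e_{kj,u}\in\mathcal E$.

**Step 3: removing the singularities.** Put $h_{kj}=f_{kj}-\sum_{u\in Z}e_{kj,u}(\cdot-u)$. It continues along all paths in $\mathbb C\setminus Z$, and it extends from $\mathbb H$ across each $u$. Loops that approach one $u$ through $\mathbb H$ and circle it generate the fundamental group. So $h_{kj}$ is single-valued and entire. It has polynomial growth on $\operatorname{Im}z\ge1$.

For each $u$, each group $J$ of Step 2 and small real $s$, the sum $\sum_{k\in J}\sum_jc_{kj}(s)e_{kj,u}(t/w_k(s))$ lies in $\mathcal E$ and is holomorphic at $0$. By (F1) it is a polynomial. Its degree is less than a fixed integer $n_1$ exceeding the real parts of all exponents.

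Differentiate (2) $n_1$ times in $z$. The entire functions $H_{kj}=h_{kj}^{(n_1)}$ then satisfy (2) with coefficients $c_{kj}w_k^{-n_1}$. These coefficients have the same form as before, and we rename them $c_{kj}$. The new identity holds for all $z\in\mathbb C$ and small complex $s$. It remains to show that the $H_{kj}$ are exponential polynomials.

**Step 4: behavior at infinity.** Call $\theta\in\mathbb R$ *good* for an entire function $H$ if, for some nonzero polynomial $Q$, the function $Q(\partial)H$ has polynomial growth on an open sector about the direction $\theta$. By Cauchy's estimates, such growth survives differentiation and translation on a narrower sector. Good directions form an open $2\pi$-periodic set, which for each $H_{kj}$ contains $(0,\pi)$.

If all directions are good, cover the circle by finitely many sectors and multiply the polynomials. Then some $Q(\partial)H$ is a polynomial by Liouville's theorem, so $H$ is an exponential polynomial.

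Suppose instead that some direction is bad for some $H_{kj}$. Now group the indices by the function $w_k$, and write $w_J$ for its common value on a group $J$. Let $\theta_J\in[\pi,\infty]$ be the least positive direction that is bad for some $H_{kj}$ with $k\in J$.

For $J\ne J'$ the ratio $w_J/w_{J'}$ is nonconstant. We can thus choose an arbitrarily small complex $s_0$ for which the finite numbers among $\theta_J+\arg w_J(s_0)$ are distinct. Let $J$ minimize this quantity. Substituting $z=w_J(s)\tau$ gives

$$U(\tau,s):=\sum_{k\in J}\sum_jc_{kj}H_{kj}\Big(\tau-\frac{b_k}{w_J}\Big)=-\sum_{k\notin J}\sum_jc_{kj}H_{kj}\Big(\frac{w_J\tau-b_k}{w_k}\Big).$$

Let $\tau$ go to infinity in direction $\theta_J$, with $s=s_0$. A term on the right from a group $J'$ is evaluated in direction

$$\theta_J+\arg w_J(s_0)-\arg w_{J'}(s_0)\in(0,\theta_{J'}).$$

This direction is good for $H_{kj}$, with polynomial $Q_{kj}$ say. Put

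$$Q_s=\prod_{k\notin J}\prod_jQ_{kj}\Big(\frac{w_k(s)}{w_J(s)}\partial_\tau\Big).$$

Then $Q_sU$ has polynomial growth on a sector about $\theta_J$, uniformly for $s$ near $s_0$. By Cauchy's estimates, so do its $s$-derivatives. Leibniz's rule and induction on $n$ give polynomial growth of $Q_{s_0}^{n+1}\partial_s^nU(\cdot,s_0)$ about $\theta_J$.

Within $J$ the velocities have equal slopes, so the functions $\gamma_k=-b_k/w_J$ have distinct derivatives at $0$. By (E) at $s_0$, the direction $\theta_J$ is good for every $H_{kj}$ with $k\in J$. This contradicts its definition. ∎

## C. Proof of Proposition 2

We use **Ax's theorem** (Ax, 1971): if $y_1,\dots,y_r\in s\,\mathbb C[[s]]$, $r\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

**Step 1: reduction.** If $x$ is an atom of $\rho_i$, then $g_i(s)x$ stays in the countable set of atoms of the mixture, so it is constant. We may therefore remove all atoms. Suppose some nonzero measure remains whose motion is not the identity. Discard zero measures and identity motions, and merge measures that have the same motion.

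We may *restart at $s_0$*, replacing $g(s)$ by $g(s_0+s)g(s_0)^{-1}$ and $\rho$ by $g(s_0)\rho$. The new velocity, as a function of $s_0$, is analytic and determines $g$. So distinct motions have distinct velocities after restarting at any $s_0$ outside a discrete set.

We obtain atomless measures $\rho_1,\dots,\rho_m$ of masses $p_k>0$, with $m\ge1$, whose motions have distinct nonzero velocities. Their Cauchy transforms $f_k(z)=\int(z-x)^{-1}d\rho_k(x)$ satisfy

$$\sum_{k=1}^m\frac1{w_k}\,f_k\Big(\frac{z-b_k}{w_k}\Big)=\sum_{k=1}^mf_k(z). \tag{3}$$

By Proposition 7, with $g_0$ the identity, each $f_k$ is elementary.

**Step 2: a formal moment generating function.** For $n\in\mathbb Z$, define $E_{n,j}$ by

$$\frac{t^{n+\epsilon}}{\Gamma(1+n+\epsilon)}=\sum_{j\ge-1}E_{n,j}(t)\,\epsilon^{j+1}.$$

Then $E_{n,j}'=E_{n-1,j}$, $E_{-1,0}=1/t$, and $E_{n,-1}$ is a polynomial. For $n<0$, the $E_{n,j}$ with $j\ge0$ form a basis of $t^n\mathbb C[\log t]$. For $n\ge0$ they do so together with $t^n$.

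By (F1), an elementary function is uniquely a linear combination of an exponential polynomial, terms $(z-u)^\lambda\log^j(z-u)$ with $\lambda\notin\mathbb Z$, and terms $E_{n,j}(z-u)$ with $j\ge0$. Define a linear map $f\mapsto\hat f(\xi,\ell)$, with values in Laurent series in $\xi$ over $\mathbb C[\ell]$. It sends the first two kinds of term to zero, and

$$E_{n,j}(z-u)\ \longmapsto\ e^{u\xi}(-\xi)^{-n-1}\,\ell^j/j!.$$

This map has three properties.

*(i) For $w>0$ and real $b$, the function $w^{-1}f((z-b)/w)$ is sent to $e^{b\xi}\hat f(w\xi,\ell-\log w)$.* This follows from

$$E_{n,j}(t/w)=w^{-n}\sum_{a=0}^{j+1}\frac{(-\log w)^a}{a!}E_{n,j-a}(t).$$

*(ii) $\hat f_k=p_k+O(\xi)$.* Expand $f_k$ at infinity along the imaginary axis, where the exponential terms are negligible by (F2). Since

$$E_{n,j}(z-u)=\sum_{a\ge0}\frac{(-u)^a}{a!}E_{n-a,j}(z),$$

the coefficient of $E_{n,j}(z)$ in this expansion equals the coefficient of $(-\xi)^{-n-1}\ell^j/j!$ in $\hat f_k$. Dominated convergence gives $zf_k(z)\to p_k$. By (F1), the only term with $n\ge-1$ is therefore $p_kE_{-1,0}$.

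*(iii) $\hat f_k=\sum_ue^{u\xi}R_{ku}(1/\xi,\ell)$, where the $R_{ku}$ are polynomials with $R_{ku}(0,\ell)=0$.* Indeed, $tf_k(u+t)\to\rho_k(\{u\})=0$ as $t\to0$ along the imaginary axis. By (F1), $f_k$ contains no term $E_{n,j}(z-u)$ with $n<0$.

**Step 3: algebraic dependence.** Let $\mathbb K$ be the field of meromorphic germs at $s=0$, and let $\mathbb L=\mathbb C(\log w_1,\dots,\log w_m)\subset\mathbb K$. Put $M_k(\xi)=\hat f_k(\xi,-\log w_k)$. By (ii), $M_k\in\mathbb L[[\xi]]$ and $M_k(0)=p_k$. By (3) and (i),

$$\sum_ke^{b_k\xi}M_k(w_k\xi)=\sum_k\hat f_k(\xi,0)\in\mathbb C[[\xi]]. \tag{4}$$

We claim that all $w_k$ and $b_k$ are algebraic over $\mathbb L$. Otherwise, some valuation of $\mathbb K$ that is trivial on $\mathbb L$ is negative on one of them. Let $q$ be one of least valuation. Let $W_k$ and $B_k$ be the images of $w_k/q$ and $b_k/q$ in the residue field $\mathbb F\supset\mathbb L$. At least one of these images equals $1$.

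Replace $\xi$ by $\xi/q$ in (4) and reduce the coefficients to $\mathbb F$. The result is

$$\sum_ke^{B_k\xi}M_k(W_k\xi)=\sum_kp_k.$$

Every term on the left is a sum of exponentials $e^{a\xi}$, $a\in\mathbb F$, with coefficients in $\mathbb F[1/\xi]$. If $W_k\ne0$, these coefficients have no constant term, by (iii). If $W_k=0$, the term is $p_ke^{B_k\xi}$.

Distinct exponentials are linearly independent over $\mathbb F(\xi)$. Comparing constant terms in the coefficient of $e^{0\cdot\xi}$ yields

$$\sum_{k:\,W_k=B_k=0}p_k=\sum_kp_k.$$

All $p_k$ are positive, so all $W_k$ and $B_k$ vanish. This contradiction proves the claim.

**Step 4: conclusion.** Choose among the $\log w_k$ a basis $y_1,\dots,y_r$ of their $\mathbb Q$-span. Then $\mathbb L=\mathbb C(y_1,\dots,y_r)$, and each $e^{y_a}$ is algebraic over $\mathbb L$. Ax's theorem forces $r=0$. Hence $w_k\equiv1$ and $\mathbb L=\mathbb C$, so the $b_k$ are constant too. This contradicts the velocities being nonzero. ∎

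## D. Proofs of Theorems 3 and 1

*Theorem 3, (b) implies (a).* The Lie algebra of a real algebraic group contains the elliptic, hyperbolic and nilpotent parts of each of its elements. A nonzero elliptic part generates a subgroup whose closure is a nontrivial compact torus. So under (b), all elements of the Lie algebra have real eigenvalues. Such an algebra has no Levi factor, and it is triangularizable over $\mathbb R$ by Lie's theorem. Choose coordinates in which the identity component of $G$ has lower triangular linear parts.

Suppose (1) has infinitely many solutions. By Lemma 6 and curve selection, there is a nonconstant analytic arc $\mathbf g(s)$ of solutions. Put $\rho_i=\pi_ig_i(0)P_i$ and $h_i(s)=g_i(s)g_i(0)^{-1}$. We show by induction on $j$ that every $h_i(s)$ preserves the coordinate $x_j$.

Assume this for $x'=(x_1,\dots,x_{j-1})$. On the first $j$ coordinates, $h_i(s)$ acts by

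$$(x',x_j)\mapsto\big(x',\ w_i(s)x_j+a_i(s)\cdot x'+b_i(s)\big).$$

Disintegrate the $(x',x_j)$-marginal of each $\rho_i$ over the $x'$-marginal of $\nu$. This gives finite measures $\rho_{i,x'}$ on $\mathbb R$. For almost every $x'$, the sum of their images equals $\sum_i\rho_{i,x'}$ for all small rational $s$, and hence for all small $s$ by continuity.

Proposition 2 now gives $(w_i(s)-1)x_j+a_i(s)\cdot x'+b_i(s)=0$ for $\rho_i$-almost every $x$. By $A^{ND}$ this affine function is identically zero, which completes the induction. The arc is thus constant, a contradiction.

*Theorem 3, failure of (b).* A circle group $T\subset G$ fixes a point, which we take as the origin, and preserves an inner product. Let $\gamma$ be the corresponding standard Gaussian measure, and let $a$ be a vector not fixed by $T$. Take two classes $P_\pm=(1\pm\tanh\langle a,x\rangle)\gamma$ with equal proportions. For $g\in T$ we have $gP_\pm=(1\pm\tanh\langle ga,x\rangle)\gamma$. The mixture is always $\gamma$, while the conditionals range over a continuum. ∎

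*Theorem 1.* Fix a feature and take the corresponding marginal of (1). Suppose the transformed feature is almost surely constant in class $i$. Its value is then an atom of the marginal of $\nu$ with mass at least $\pi_i$. So there are finitely many choices for the set of such classes and for their values.

For each choice, subtract these point masses. Any remaining classes have a nonconstant feature and a nonzero scale. After normalization, Theorem 3 for the affine group of the line leaves finitely many choices for their parameters.

Each coordinate of each $g_i$ therefore has finitely many possibilities, up to $P_i$-null sets. When the feature is not almost surely constant, an affine function of it is determined by its values almost everywhere. Both claims follow. ∎

## E. Proof of Theorem 4

By Theorem 3 and the proof of Lemma 6, each $\mathbf g^*\in S$ is locally the only common zero of finitely many $F_y$. Apply Łojasiewicz's inequality to the sum of their squares. Since $K(y,y)=1$, we have $|F_y|\le D$, and the claimed bound follows near $\mathbf g^*$. On the rest of $\Theta$, continuity and compactness bound $D$ away from zero.

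Let $\hat P$ be the empirical measure of $n$ draws from $P$. Up to a uniform $O(1/n)$ term, $\|\mu[g\hat P]-\mu[gP]\|^2$ is the U-statistic of the doubly centered kernel $K(gx,gx')$. As $g$ ranges over all affine maps, these kernels are a fixed monotone function of quadratic polynomials. They therefore form a bounded VC-subgraph class. For such a class, the degenerate second-order U-process is uniformly $O_P(1/n)$ (Nolan & Pollard, 1987; Sherman, 1994).

It follows that $\delta=\sup_\Theta|\hat D-D|=O_P(N^{-1/2})$. A minimizer of $\hat D$ has $D\le2\delta$. Points of $S$ have $\hat D\le\delta$. Points of the stated sublevel set have $D\le\delta+N^{-1/2}\log N$. The lower bound on $D$ gives the remaining claims. ∎

## F. Proof of Theorem 5

*(a)* The solution set is analytic by Lemma 6. Its projection to $\pi$ has finite fibers by Theorem 3. By the rank theorem, every submanifold it contains has dimension at most $C-1$. Example (d) of Sec. 6 attains the bound.

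*(b)* By taking marginals we may assume $d=1$. Suppose infinitely many $\mathbf g$ occur. By Lemma 6, solutions with distinct $\mathbf g$ accumulate at some $(\pi^*,\mathbf g^*)$. Curve selection among the solutions with $\mathbf g\ne\mathbf g^*$ gives an analytic arc $(\pi(s),\mathbf g(s))$ with $\mathbf g(s)$ nonconstant. Absorb $g_i(0)$ into $P_i$, so that the $g_i$ become motions.

Group the classes by their motions, and put $\nu$, with weight $-1$, in the group of the identity. In each group, choose a basis for the span of its weight functions. Restart at a point where the velocities of the groups are distinct and the Wronskians of these bases are nonzero. Each basis can then be normalized to the form $s^j/j!+O(s^{j+1})$, which is preserved under division by $w_k(s)$.

The Cauchy transform of (1) now has the form (2). For a group $k$ with a nonidentity motion, $f_{k0}$ is the Cauchy transform of $\sum_i\pi_i(0)P_i$, summed over that group. This measure has a smooth density and mass $p>0$, and $f_{k0}$ is elementary by Proposition 7.

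All derivatives of the Cauchy transform of a smooth density stay bounded as $z$ approaches a real point; to see this, cut off near the point and integrate by parts. By (F1), every singular part $e_u$ of $f_{k0}$ is a polynomial. Thus $f_{k0}$ is an exponential polynomial that is bounded on $\operatorname{Im}z\ge1$. By (F2), this is incompatible with $zf_{k0}(z)\to p>0$ along the imaginary axis. ∎
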